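# Sharp Stepsize Threshold and Non-ergodic Complexity of Convex Proximal Inertial Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Qiao and Li proved a non-ergodic $O(1/k)$ rate for proximal inertial gradient descent on coercive convex composite problems, with non-increasing inertial parameters and stepsizes below $2(1-\beta_k)/L$. We identify the exact stepsize threshold for such a result: it is the stepsize $\Lambda(\beta)/L$ at which periodic orbits appear. Below it, the last iterate has rate $o(1/k)$ and the iterates converge, without coercivity or monotone parameters. Above it, the method fails on a coercive problem. We give an explicit lower bound on $\Lambda(\beta)$ that is exact for $\beta\le\sqrt5-2$ and for infinitely many larger $\beta$, and we show that $\Lambda(\beta)\sim8(1-\beta)$ as $\beta\to1$. For stepsizes $\gamma$ up to any fixed fraction of the explicit bound, the worst-case error from initial distance $R$ has exact order $R^2/(\gamma(1+(1-\beta)k))$, uniformly in $k$, $\beta$ and $\gamma$.

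**Index Terms.** Proximal inertial gradient descent; heavy-ball method; non-ergodic rates; periodic orbits; worst-case complexity.

## I. Introduction

We consider the composite problem
$$\min_x\{F(x):=f(x)+g(x)\}\tag{1}$$
on a real Hilbert space. The function $f$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g$ is proper, closed and convex. Given $x^{-1}$ and $x^0$, proximal inertial gradient descent (PIGD) computes
$$x^{k+1}=\mathbf{prox}_{\gamma_kg}\big[x^k-\gamma_k\nabla f(x^k)+\beta_k(x^k-x^{k-1})\big],\tag{2}$$
with $\gamma_k>0$ and $\beta_k\ge0$.

The main theorem of Sun, Qiao and Li [1, Theorem 1] gives $F(x^k)-\min F=O(1/k)$ under three hypotheses:

- $F$ is coercive;
- $\beta_k$ is non-increasing and bounded away from $0$ and $1$;
- $\gamma_k=2c(1-\beta_k)/L$ for some $c\in(0,1)$.

Without coercivity, their result requires summable inertial parameters. We remove coercivity and monotonicity, improve the rate, and extend the stepsize range to the exact threshold.

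### A. Interpretation by Periodic Orbits

The bound $2(1-\beta)/L$ comes from requiring a mechanical energy to decrease at every step. Convergence needs less. A periodic orbit certainly prevents convergence, and we will show that periodic orbits determine the threshold.

**Definition 1.** For $\beta\in[0,1)$, let $\Lambda(\beta)$ be the infimum of the values of $\gamma L$ for which (2), with constant parameters $(\beta,\gamma)$, has a nonconstant periodic orbit on some finite-dimensional problem (1).

We compare $\Lambda$ with the explicit function
$$\Gamma(\beta):=\begin{cases}2(1+\beta),&0\le\beta\le\beta_*:=\sqrt5-2,\\[2pt](1-\beta)\big(\sqrt{1+\beta}+\sqrt{2\beta}\big)^2,&\beta_*\le\beta<1.\end{cases}\tag{3}$$

### B. Related Works

For $g=0$, scheme (2) is Polyak's heavy-ball method [2]. The proximal version is due to Ochs, Chen, Brox and Pock [3]. In the smooth convex case with constant parameters, an ergodic $O(1/k)$ rate was proved in [4], and a non-ergodic one under coercivity in [5]. Last-iterate rates for particular schedules with $\beta_k\to1$ appear in [4], [6]. Upadhyaya, Banert, Taylor and Giselsson [7] certified larger regions for ergodic rates numerically. Their certified region becomes smaller when a proximal term is added.

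More is known for smooth strongly convex objectives with $g=0$. Goujaud, Taylor and Dieuleveut [8] constructed cycles on regular polygons, which we use to bound $\Lambda$ from above. Pasechnyuk-Vilensky and Takáč [9] gave an exact spectral criterion for linear convergence. Formula (3) corresponds to their lag-one sufficient condition at infinite condition number. The constant $8$ also governs the optimal linear rate found by Hernanz [10]. Kharitenko and Scherer [11] proved that a related multiplier test is exact when the dimension is unrestricted. These exact criteria concern one Lipschitz nonlinearity. Problem (1) has a second, set-valued one and need not satisfy any growth condition.

Our proofs borrow several ideas. Lifting to higher dimension and Fourier analysis of interpolation inequalities appear in [8], [9], [11]. The continuation argument follows the principle of [12], and the treatment of distances follows Alvarez and Attouch [13]. Extending a smooth certificate to a composite one is in the spirit of [14].

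### C. Contribution and Organization

1. **The exact threshold.** For parameters converging to $(\beta,\gamma)$ with $\gamma L<\Lambda(\beta)$, PIGD has the non-ergodic rate $o(1/k)$ whenever a minimizer exists. The number $\Lambda(\beta)$ cannot be increased.
2. **Explicit stepsizes.** We prove $\Lambda\ge\Gamma$, with equality on $[0,\beta_*]$ and along a sequence tending to $1$. Asymptotically, this range is four times that of [1].
3. **Matching complexity bounds.** Within the explicit range we determine the joint dependence of the worst-case error on $k$, $\beta$ and $\gamma$.
4. **Linear convergence.** Under optimal strong convexity, the rate is linear throughout $\gamma L<\Lambda(\beta)$.

Section II contains the technical lemmas and Section III the convergence rates. Section IV treats explicit stepsizes and complexity, and Section V concludes. The proofs are in the appendices.

## II. Stationary Dynamics and Technical Lemmas

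Fix $\beta\in[0,1)$ and $\gamma>0$. After multiplying $f$ and $g$ by $\gamma$, we may assume that $\gamma=1$ and that $\nabla f$ is $\ell$-Lipschitz, where $\ell:=\gamma L$. All lemmas and proofs use this normalization. In Lemmas 1–4, constants $C$ depend only on $(\beta,\ell)$ and may change from line to line.

We use the interpolation theorem [15, Theorem 4]. Finitely many triples $(x^i,u^i,\varphi_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ are the points, gradients and values of a convex function with $\ell$-Lipschitz gradient if and only if
$$\varphi_i-\varphi_k-\langle u^k,x^i-x^k\rangle\ge\tfrac1{2\ell}\|u^i-u^k\|^2\quad\text{for all }i,k.\tag{4}$$
The necessity of (4) holds in every Hilbert space.

### A. Basic Estimates

Write $d^k=x^k-x^{k-1}$, $u^k=\nabla f(x^k)$ and $F_k=F(x^k)$. Scheme (2) says that
$$u^k+v^{k+1}=(\beta_kd^k-d^{k+1})/\gamma_k,\qquad v^{k+1}\in\partial g(x^{k+1}).\tag{5}$$
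Adding a linear function to $f$ and subtracting it from $g$ changes neither $F$ nor the iterates. We call this *tilting*.

Let $0\le\eta\le(1-\beta)/2$. An *$\eta$-run* is a sequence generated by (2) on any such problem, with $|\beta_k-\beta|+|\gamma_k-1|\le\eta$ for all $k$, together with a vector $v^0\in\partial g(x^0)$. Every tail of an $\eta$-run is an $\eta$-run. Put
$$w^k=u^k+v^k\in\partial F(x^k),\qquad e_k=\|d^k\|^2+\|w^k\|^2,\qquad S_n=\sum_{k=0}^{n-1}e_k.$$

**Lemma 1.** *For $y\in\operatorname{dom}F$, let $h_k=\frac12\|x^k-y\|^2$ and $\Delta_k=h_k-h_{k-1}$. Every $\eta$-run satisfies*
$$e_{k+1}\le C(\|d^k\|^2+\|d^{k+1}\|^2),\qquad e_{k+1}\le Ce_k,\tag{6}$$
$$|F_{k+1}-F_k|\le Ce_k,\qquad F_0-F_n\le\sqrt{ne_0S_{n+1}},\tag{7}$$
$$\gamma_k(F_{k+1}-F(y))+\Delta_{k+1}\le\beta_k\Delta_k+\|d^k\|^2+\ell\|d^{k+1}\|^2.\tag{8}$$
*Inequality (8) and the first inequality of (6) do not require $v^0$.*

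### B. Stationary Orbits

Long runs that move substantially without lowering $F$ lead to the following limit object. It may be unbounded and need not have a minimizer.

**Definition 2.** A *stationary orbit at level $\ell$* consists of a linear isometry $U$ of a Hilbert space and sequences $d^k=U^kd^0$, $u^k=U^ku^0$, $v^k=U^kv^0$ and $x^k=d^1+\dots+d^k$ for $k\ge0$. We require $d^0\ne0$,
$$u^k+v^{k+1}=\beta d^k-d^{k+1},\tag{9}$$
$$\langle u^k,x^k-x^i\rangle\ge\tfrac1{2\ell}\|u^i-u^k\|^2,\qquad\langle v^k,x^k-x^i\rangle\ge0\qquad(i,k\ge0),\tag{10}$$
as well as $\|x^k\|^2=O(k)$ and $\frac1n\sum_{k<n}u^k\to0$.

**Lemma 2.** *If there is no stationary orbit at level $\ell$, then there are $\eta>0$ and $C$ such that every $\eta$-run satisfies*
$$S_n\le C\big[(F_0-F_n)_++e_0+e_n\big]\quad\text{for all }n.\tag{11}$$

A stationary orbit can be closed into a cycle at the price of an arbitrarily small increase of $\ell$.

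**Lemma 3.** *If there is a stationary orbit at level $\ell$, then $\Lambda(\beta)\le\ell$.*

### C. Dissipation Below the Threshold

The next lemma removes the terminal term from (11). It takes the place of the one-step descent inequality of [1].

**Lemma 4.** *If $\ell<\Lambda(\beta)$, then there are $\eta>0$ and $C$ such that every $\eta$-run with $\inf F>-\infty$ satisfies*
$$\sum_{k\ge0}e_k\le C\,(F_0-\inf F+e_0).$$

## III. Convergence Rates

### A. Sublinear Convergence Rate under General Convexity

**Theorem 1.** *Let $\beta\in[0,1)$ and $\gamma>0$.*

*(a) Suppose that $\gamma L<\Lambda(\beta)$, that $F$ has a minimizer $x^*$, and that $(\beta_k,\gamma_k)\to(\beta,\gamma)$. Then $x^k$ converges weakly to a minimizer, and*
$$F(x^k)-\min F=o(1/k),\qquad\|x^k-x^{k-1}\|^2=o(1/k).$$
*If the parameters are constant, there is a $C$ depending only on $(\beta,\gamma L)$ such that*
$$F(x^k)-\min F\le C\,\frac{\|x^0-x^*\|^2+\|x^0-x^{-1}\|^2}{\gamma k}\qquad(k\ge1).$$

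*(b) Suppose that $\gamma L>\Lambda(\beta)$. Then there are a finite-dimensional problem with coercive $F$ and a start $x^{-1}=x^0$ for which PIGD with constant parameters $(\beta,\gamma)$ has $\limsup_kF(x^k)>\min F$.*

The parameters in [1, Theorems 1 and 2] converge, and their limits satisfy $\gamma L<2(1-\beta)\le\Gamma(\beta)$. By Theorem 3 below, part (a) contains both results. No rate of convergence of the parameters is needed.

### B. Linear Convergence under Optimal Strong Convexity

The optimal strong convexity condition of [1] requires, for some $\nu>0$,
$$F(x)-\min F\ge\nu\operatorname{dist}(x,\arg\min F)^2\quad\text{for all }x.\tag{12}$$

**Theorem 2.** *Under (12) and the hypotheses of Theorem 1(a), $F(x^k)-\min F=O(\omega^k)$ for some $\omega\in(0,1)$.*

## IV. Explicit Stepsizes and Complexity

In this section the parameters are constant. Write $\Gamma=\Gamma(\beta)$. Let $\kappa=-1$ if $\beta\le\beta_*$, and $\kappa=\beta-(1-\beta)\sqrt{(1+\beta)/(2\beta)}$ otherwise. Define
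$$r=\frac{1-\beta}{\Gamma},\qquad t=\frac{1+\beta-2\beta\kappa}{\Gamma},\qquad s=1-t,$$
$$\mu=\frac{\Gamma-(1+\beta)^2+4\beta\kappa}{2\Gamma},\qquad\delta=\frac{\Gamma t^2}2+\mu+\beta s+\frac{\beta r}2.$$
With $\gamma=1$, our Lyapunov function is
$$\begin{aligned}\xi_k={}&f(x^{k-1})+t\langle u^{k-1},d^k\rangle+t\,g(x^k)+s\,g(x^{k-1})-\min F\\&+\delta\|d^k\|^2+\tfrac{\beta r}2\|d^{k-1}-2\kappa d^k\|^2.\end{aligned}$$
It contains two values of $g$, which lets us apply convexity of $g$ across two steps.

**Lemma 5.** *Suppose that $F$ has a minimizer and that $\ell\le c\,\Gamma$ with $0<c<1$. Then $(\xi_k)_{k\ge2}$ is non-increasing and $\xi_k\ge\|d^k\|^2/14$. Moreover, for an absolute constant $C$,*
$$\sum_{k\ge2}\|d^k\|^2\le\frac{C\,\xi_2}{(1-c)(1-\beta)}.$$

### A. Location of the Threshold

For $-1\le y<\beta$, let
$$\ell_\beta(y)=\frac{(1-y)(1+\beta^2-2\beta y)}{\beta-y}.$$

**Theorem 3.** *For every integer $K\ge2$ with $\cos(2\pi/K)<\beta$,*
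$$\Gamma(\beta)\le\Lambda(\beta)\le\ell_\beta(\cos(2\pi/K)).$$
*In particular:*

- *$\Lambda(\beta)=2(1+\beta)$ for $0\le\beta\le\sqrt5-2$;*
- *$\Lambda=\Gamma$ along a sequence of values of $\beta$ tending to $1$;*
- *$\Lambda(\beta)=8(1-\beta)+O((1-\beta)^2)$ as $\beta\to1$.*

For example, $K=10$ gives $0.739<\Lambda(0.9)<0.743$, whereas [1] requires $\gamma L<0.2$.

### B. Matching Upper and Lower Bounds

Let $\mathcal E_k$ be the supremum of $F(x^k)-\min F$ over all problems (1) and all starts $x^{-1}=x^0$ within distance $R$ of a minimizer.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for all $\beta\in[0,1)$, $c\in(0,1)$, $0<\gamma L\le c\,\Gamma(\beta)$ and $k\ge1$,*
$$\frac{R^2}{16\gamma\,(1+(1-\beta)k)}\le\mathcal E_k\le\frac{C_0R^2}{\gamma\,(1+(1-c)(1-\beta)k)}.$$

Viewing PIGD as a proximal gradient method with effective stepsize $\gamma/(1-\beta)$ would suggest an error of order $(1-\beta)R^2/(\gamma k)$. For fixed $c$ and $k\ge1/(1-\beta)$, the true worst case is larger by a factor of order $(1-\beta)^{-2}$.

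## V. Conclusion

PIGD has a non-ergodic $o(1/k)$ rate on all solvable convex composite problems until the stepsize reaches the onset of periodic orbits. On an explicit, asymptotically sharp range of stepsizes, we also determined the order of its worst-case error in all parameters. We have not decided the boundary case $\gamma L=\Lambda(\beta)$ or found a closed form of $\Lambda$ for every $\beta$. For $\Gamma(\beta)\le\gamma L<\Lambda(\beta)$, the constant in Theorem 1 comes from compactness and is not explicit.

## Appendix A. Proof of Lemma 1

By (5), $w^{k+1}=u^{k+1}-u^k+(\beta_kd^k-d^{k+1})/\gamma_k$, which gives the first part of (6). Since $x^k=\mathbf{prox}_{\gamma_kg}(x^k+\gamma_kv^k)$, nonexpansiveness gives $\|d^{k+1}\|\le\beta_k\|d^k\|+\gamma_k\|w^k\|$. This proves the second part.

The estimates (7) follow from
$$\langle w^k,d^{k+1}\rangle\le F_{k+1}-F_k\le\langle w^{k+1},d^{k+1}\rangle,\qquad F_0-F_n\le\|w^0\|\,\|x^n-x^0\|.$$

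Convexity and the descent lemma give
$$F_{k+1}-F(y)\le\langle u^k+v^{k+1},x^{k+1}-y\rangle+\tfrac\ell2\|d^{k+1}\|^2.\tag{13}$$
To obtain (8), insert (5), use $\beta_k\le1$ and $\gamma_k\le2$, and apply the identities
$$\langle d^{k+1},x^{k+1}-y\rangle=\Delta_{k+1}+\tfrac12\|d^{k+1}\|^2,$$
$$\langle d^k,x^{k+1}-y\rangle=\Delta_k+\tfrac12\|d^k\|^2+\langle d^k,d^{k+1}\rangle.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Suppose the conclusion fails. For every large $m$ there are then a $(1/m)$-run and an index $n$ with
$$S:=S_n>m\big[(F_0-F_n)_++e_0+e_n\big].\tag{14}$$

**Step 1: passing to a limit.** On the product of $n$ copies of the space, define
$$\bar f(y)=S^{-1}\sum_{j=0}^{n-1}f(S^{1/2}y_j),\qquad\bar x^k=S^{-1/2}(x^{k+j})_{j=0}^{n-1}.$$
Define $\bar g,\bar d^k,\bar u^k,\bar v^k,\bar w^k$ in the same way. Then $\nabla\bar f$ is $\ell$-Lipschitz, $\bar u^k=\nabla\bar f(\bar x^k)$, $\bar v^k\in\partial\bar g(\bar x^k)$, and $\|\bar d^0\|^2+\|\bar w^0\|^2=1$.

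Translate, tilt and add constants so that $\bar x^0=\bar u^0=0$ and $\bar f(0)=\bar g(0)=0$. For fixed $k$, (6) and convexity bound all these vectors and function values independently of $m$. Along a diagonal subsequence, all inner products and values converge.

Realize the limiting Gram matrix by vectors $x^k,d^k,u^k,v^k,w^k$ in a Hilbert space, and call the limiting values $\varphi_k,\psi_k$. They satisfy (4), (9) and
$$\psi_i-\psi_k\ge\langle v^k,x^i-x^k\rangle.\tag{15}$$

**Step 2: shift invariance.** Consider any inner product between the vectors $\bar d^i,\bar w^k$, or either of the quantities
$$\bar f(\bar x^{k+1})-\bar f(\bar x^k)-\langle\bar u^k,\bar d^{k+1}\rangle,\qquad(\bar f+\bar g)(\bar x^{k+1})-(\bar f+\bar g)(\bar x^k).$$
None is affected by the normalization in Step 1. By (6) and (7), each is a sum over $j<n$ of terms that are $O(e_j/S)$ for fixed $i,k$. Raising the time indices by one removes the term $j=0$ and adds the term $j=n$. By (14), the change is $O(1/m)$.

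The limits are therefore shift invariant. In particular, there is an isometry $U$ of the closed span of the $d^k,w^k$ with $Ud^k=d^{k+1}$ and $Uw^k=w^{k+1}$. It also shifts the vectors $u^{k+1}-u^k=w^{k+1}+d^{k+1}-\beta d^k$. Furthermore, $\varphi_k+\psi_k=\rho k$, where $\rho=\lim(F_n-F_0)/S\ge0$ by (14).

We have $d^0\ne0$. Otherwise $x^k$ and $u^k$ would be constant, so $\|w^0\|=\|w^1\|=0$, contradicting $\|d^0\|^2+\|w^0\|^2=1$.

**Step 3: growth of $x^k$.** The proof of (8) with $y=x^0$ uses only (4), (9) and (15). Hence, with $h_k=\frac12\|x^k\|^2$,
$$\rho(k+1)+\Delta_{k+1}\le\beta\Delta_k+C.$$
Thus $\Delta_k$ is bounded above, and then $\Delta_k\le C-\rho k$. Since $h_k\ge0$, we get $\rho=0$ and $\|x^k\|^2=O(k)$.

**Step 4: boundedness of $u^k$.** Fix $j$ and set $a^k=x^{k+j}-x^k$ and $b^k=u^{k+j}-u^k$. Both sequences are shifted by $U$, and $\|a^{k+1}-a^k\|\le2$. By (15) and (9),
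$$0\le\langle v^{j+2}-v^2,a^2\rangle=\langle-b^1+\beta(a^1-a^0)-(a^2-a^1),a^2\rangle.$$
The $a^k$ have equal norms, so $\langle a^2-a^1,a^2\rangle\ge0$ and
$$\langle a^1-a^0,a^2\rangle=\tfrac12\|a^1-a^0\|^2+\langle a^1-a^0,a^2-a^1\rangle\le6.$$
Hence $\langle b^1,a^2\rangle\le6$. By (4), $\|b^1\|^2/\ell\le\langle b^1,a^1\rangle\le6+2\|b^1\|$. Since $\|b^1\|=\|u^j\|$, the sequence $(u^j)$ is bounded.

**Step 5: centering.** Let $u^\infty$ be a weak cluster point of the averages of $(u^k)$. From $Uu^k=u^{k+1}-u^1$ we get $Uu^\infty=u^\infty-u^1$. So $U$ shifts $u^k-u^\infty$. By the mean ergodic theorem the averages of this sequence converge in norm, and their limit must be $0$.

Tilt the data so that $u^k$ becomes $u^k-u^\infty$. Now $U$ shifts both $u^k$ and $v^k$. By Step 2, $\varphi_{k+1}-\varphi_k$ is independent of $k$. By (4), $|\varphi_k|\le\|u^0\|\|x^k\|=O(\sqrt k)$. Thus $\varphi_k=0$, and $\psi_k=0$ because $\rho=0$. Now (4) and (15) are exactly (10), so we have built a stationary orbit. ∎

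## Appendix C. Proof of Lemma 3

Fix $\ell'>\ell$. It suffices to construct a cycle with Lipschitz constant $\ell'$.

A *signal* is a sequence $(x^k,u^k,v^k)_{k\in\mathbb Z}$ satisfying (9), with $d^k=x^k-x^{k-1}$. It is *finite* if it has finite support. Define
$$A_j=\sum_k\Big(\langle u^k,x^k-x^{k+j}\rangle-\tfrac1{2\ell'}\|u^{k+j}-u^k\|^2\Big),\qquad B_j=\sum_k\langle v^k,x^k-x^{k+j}\rangle.$$
These quantities are quadratic under scaling and additive under orthogonal sums. Also $A_0=B_0=0$.

**Step 1: a finite signal with $A_j,B_j>0$ for all $j\ne0$ gives a cycle.** Repeat the signal with a period $N$ larger than twice the length of its support. Put $\mathbf x^k=(x^{k+i})_{i\in\mathbb Z/N\mathbb Z}$, and define $\mathbf u^k,\mathbf v^k$ likewise. These vectors span a finite-dimensional space and satisfy (9), and $\mathbf x^k$ is not constant. For $|j|\le N/2$,
$$\langle\mathbf u^k,\mathbf x^k-\mathbf x^{k+j}\rangle-\tfrac1{2\ell'}\|\mathbf u^{k+j}-\mathbf u^k\|^2=A_j,\qquad\langle\mathbf v^k,\mathbf x^k-\mathbf x^{k+j}\rangle=B_j.$$
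By (4) with all values zero, $\mathbf u^k=\nabla f(\mathbf x^k)$ for some convex $f$ with $\ell'$-Lipschitz gradient. If $g$ is the indicator function of $\operatorname{conv}\{\mathbf x^k\}$, then $\mathbf v^k\in\partial g(\mathbf x^k)$. So $(\mathbf x^k)$ is a periodic orbit of PIGD.

**Step 2: an almost feasible finite signal.** For the given stationary orbit, let
$$\sigma_j=\Big(\frac1{2\ell}-\frac1{2\ell'}\Big)\|u^{|j|}-u^0\|^2.$$
We claim that for every $\varepsilon>0$ and $J_0$ there is a finite signal with
$$A_j,B_j\ge-\varepsilon\ \text{ for all }j,\qquad A_j\ge\sigma_j-\varepsilon\ \text{ for }|j|\le J_0.\tag{16}$$

Take a large integer $J\ge J_0$, and let $[k]$ be the nearest point to $k$ in $\{0,\dots,J\}$. Put $\hat x^k=x^{[k]}$. Put $\hat u^k=u^k$ for $0\le k\le J$ and $\hat u^k=0$ otherwise, and define $\hat v$ by (9). Then $\hat v^k=v^k$ for $2\le k\le J$. The vectors $\hat v^1,\hat v^{J+1}$ are bounded independently of $J$, and all other $\hat v^k$ vanish. Since $\|\hat x^k-\hat x^i\|=O(\sqrt J)$, (10) gives $B_j\ge-O(\sqrt J)$ uniformly in $j$.

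Also by (10),
$$\sum_k\langle\hat u^k,\hat x^k-\hat x^{k+j}\rangle\ge\frac{D_j}{2\ell},\qquad D_j:=\sum_{k=0}^J\|u^{[k+j]}-u^k\|^2.$$
All $u^k$ have the same norm. Expanding squares shows that $\sum_k\|\hat u^{k+j}-\hat u^k\|^2-D_j$ is twice the inner product of $u^0$ or $u^J$ with a sum of at most $J+1$ consecutive $u^k$. This is $o(J)$ uniformly in $j$, because the averages of $(u^k)$ tend to zero. Therefore
$$A_j\ge(J-|j|)_+\sigma_j-o(J).$$
After scaling by $J^{-1/2}$, with $J$ large, (16) holds with $\varepsilon/2$ in place of $\varepsilon$. Fix this $J$.

To make the signal finite, apply the filter $y^k\mapsto y^k-\frac1T\sum_{i=0}^{T-1}y^{k-i}$ to all three components. This preserves (9) and removes the constant tails of $\hat x$. The autocorrelation of the filter is $\mathbf 1_{\{i=0\}}-\pi_i$, where
$$\pi_0=1/T,\qquad\pi_i=|i|/T^2\ \ (0<|i|<T),\qquad\pi_i=0\ \text{ otherwise}.$$
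The weights $\pi_i$ sum to $1$ and are at most $1/T$.

Each $Q\in\{A,B\}$ has the form $Q_j=\sum_k\langle a^k,b^k-b^{k+j}\rangle$, with $(a,b)=(u,x-u/\ell')$ or $(v,x)$. The filter therefore replaces $Q_j$ by
$$Q'_j=Q_j-\sum_i\pi_i(Q_{j+i}-Q_i).$$
Now $Q_j$ equals a constant $Q_+$ for $j>J+1$ and a constant $Q_-$ for $j<-J-1$. Up to an error $O(1/T)$ uniform in $j$, the last sum is thus $\operatorname{sign}(j)\,\tau_j(Q_+-Q_-)$, where $0\le\tau_j\le\min\{1,|j|/T\}$.

Hence $Q'_j=Q_j+O(1/T)$ for $|j|\le J+1$. Every other $Q'_j$ is within $O(1/T)$ of a convex combination of $Q_+$ and $Q_-$. Taking $T$ large proves (16).

**Step 3: the lags without slack.** Let $P(\theta)=1+\beta-e^{\mathrm i\theta}-\beta e^{-\mathrm i\theta}$ and $W=\overline P-|P|^2/\ell'$. Then
$$\operatorname{Im}W=(1-\beta)\sin\theta,\qquad\operatorname{Re}W=(1-\cos\theta)\Big[1+\beta-\frac{2(1+\beta^2-2\beta\cos\theta)}{\ell'}\Big].\tag{17}$$
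We claim that there is an integer $p\ge2$ such that $\operatorname{Re}W(\pi/p)>0$ and $\sigma_j>0$ whenever $p\nmid j$.

Add the two inequalities (10) for $(k,i)=(1,0)$ and use (9):
$$\|d^1\|^2-\beta\langle d^0,d^1\rangle\le\langle u^1-u^0,d^1\rangle-\tfrac1{2\ell}\|u^1-u^0\|^2.\tag{18}$$
It follows that $u^1\ne u^0$ and $\ell\ge2(1-\beta)$. If $u^j\ne u^0$ for all $j\ge1$, then (17) shows that every large $p$ works.

Otherwise let $p\ge2$ be the least period of $(u^k)$. Then $u^1-u^0$ lies in $\mathcal N=\ker(I+U+\dots+U^{p-1})$. The isometry $U$ maps $\mathcal N$ onto itself, so it also preserves $\mathcal N^\perp$. On $\mathcal N$ its spectrum consists of $p$-th roots of unity other than $1$. Thus $\langle z,Uz\rangle\le y\|z\|^2$ for $z\in\mathcal N$, where $y=\cos(2\pi/p)$.

Let $a$ and $b$ be the squared norms of the components of $d^0$ in $\mathcal N$ and $\mathcal N^\perp$. By (18), $(1-\beta y)a+(1-\beta)b\le\ell a/2$. So $a>0$ and $\ell\ge2(1-\beta y)$. Consequently
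$$\tfrac{\ell'}2(1+\beta)>(1+\beta)(1-\beta y)\ge1+\beta^2-2\beta y\ge1+\beta^2-2\beta\cos(\pi/p),$$
which proves the claim.

**Step 4: a correcting signal.** Choose a compact interval $\mathcal I\subset(0,\pi)$ of positive length, centered at $\pi/p$, on which $\operatorname{Re}W>0$. In $\mathbb C=\mathbb R^2$, take the square-summable signal
$$x^k=\frac1{\sqrt{2\pi}}\int_{\mathcal I}\frac{e^{\mathrm ik\theta}}{\sqrt{\operatorname{Im}W(\theta)}}\,d\theta,\qquad u^k=\beta d^k-d^{k+1},\qquad v^k=0.$$
Parseval's identity gives
$$A_j=\int_{\mathcal I}\Big[\frac{\operatorname{Re}W}{\operatorname{Im}W}(1-\cos j\theta)+\sin j\theta\Big]d\theta.$$
If $j$ is a nonzero multiple of $p$, the sine integrates to zero by symmetry, so $A_j>0$. By the Riemann–Lebesgue lemma, $A_j$ has a positive limit as $|j|\to\infty$. So for some $J_0\ge1$, $A_j$ is bounded below by a positive number on
$$\mathcal J=\{j\ne0:\ p\mid j\ \text{ or }\ |j|>J_0\}.$$

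Replace $v^k$ by $\tau x^k$ and $u^k$ by $u^k-\tau x^{k+1}$, with $\tau>0$. This preserves (9), and $B_j=\frac\tau2\sum_k|x^{k+j}-x^k|^2$ has a positive infimum over $j\ne0$. Both $A_j$ and $B_j$ are continuous in the square-sum norm, uniformly in $j$. Choose $\tau$ small, then truncate $x$ far out and recompute $u,v$. We obtain a finite signal and constants $a_0,M>0$ with
$$A_j\ge a_0\ \ (j\in\mathcal J),\qquad B_j\ge a_0\ \ (j\ne0),\qquad|A_j|\le M\ \ (\text{all }j).$$

**Step 5: combining the signals.** Let $\sigma=\min\{\sigma_j:j\ne0,\ j\notin\mathcal J\}$, which is positive by Step 3. Scale the signal of Step 4 by $\sqrt{\sigma/(2M)}$. Take its orthogonal sum with a signal satisfying (16) for some $\varepsilon<\min\{\sigma/2,\ a_0\sigma/(2M)\}$. The sum has $A_j,B_j>0$ for all $j\ne0$, and Step 1 applies. ∎

## Appendix D. Proof of Lemma 4

Lemmas 2 and 3 give (11). Using (7) and Young's inequality for the first estimate, we find $C_1$ such that
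$$S_n\le C_1(ne_0+e_n),\qquad S_n\le C_1(F_0-\inf F+e_0+e_n).\tag{19}$$
The first estimate holds even if $F$ is unbounded below.

Put $\lambda=1+1/C_1$, and call a run *tame* if $e_k=O(\lambda^{k/2})$. The first estimate gives $S_{n+1}\ge\lambda S_n-ne_0$. For a tame run $\lambda^{-n}S_n\to0$, so iteration yields $S_n\le e_0\sum_{i\ge n}i\lambda^{n-i-1}$. Hence all tame runs satisfy
$$e_n\le C_2(n+1)e_0\tag{20}$$
with one constant $C_2\ge1$. We show that every $\eta$-run is tame by increasing the Lipschitz constant gradually from $0$ to $\ell$.

If $f$ is affine, (13) holds without its last term. With $y=x^k$ it gives
$$\gamma_k(F_k-F_{k+1})\ge(1-\beta_k/2)\|d^{k+1}\|^2-(\beta_k/2)\|d^k\|^2.$$
After decreasing $\eta$ if necessary, we get $\frac{1-\beta}2\sum_{k=1}^n\|d^k\|^2\le F_0-F_n+\|d^0\|^2$. By (6) and (7), $S_n=O(n)$, so the run is tame.

Fix $N$ with $4C_2(N+1)\le\lambda^{N/2}$. Suppose all $\eta$-runs with Lipschitz constant $\ell_0$ are tame, and consider one with constant $\ell_1\in(\ell_0,\ell]$. Tilt so that $\nabla f(x^0)=0$. Compare it with the run for $(\ell_0/\ell_1)f+g$ that has the same $x^{-1},x^0,v^0$ and parameters. Denote the quantities of the second run by primes, so that $e'_0=e_0$.

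At any point $x$, the two gradients differ by at most $(\ell_1-\ell_0)\|x-x^0\|$. Nonexpansiveness of the proximal map, (5), (6) and induction over $N$ steps give
$$\big|\sqrt{e_N}-\sqrt{e'_N}\big|\le C_3(\ell_1-\ell_0)\sqrt{e_0},$$
where $C_3$ depends only on $N,\beta,\ell$. If $\ell_1-\ell_0\le1/C_3$, then (20) for the second run yields
$$e_N\le4C_2(N+1)e_0\le\lambda^{N/2}e_0.$$
This applies to every tail, so by (6) the first run is tame. Finitely many such increments reach $\ell$.

Finally, let $E=F_0-\inf F+e_0$. The second estimate in (19) gives $S_{n+1}-C_1E\ge\lambda(S_n-C_1E)$. Tameness forces $S_n\le C_1E$ for every $n$. ∎

## Appendix E. Proof of Theorem 1

**(a)** Some tail of the sequence is an $\eta$-run, with $\eta$ from Lemma 4. Relabel it to start at $0$, and put $E_k=F_k-\min F+e_k$. Lemma 4 applied to tails gives $\sum_{i\ge k}e_i\le CE_k$. With (7), this implies
$$E_j\le CE_k\qquad(j\ge k).\tag{21}$$

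Take $y=x^*$ in (8). Then $(\Delta_{k+1})_+\le\frac{1+\beta}2(\Delta_k)_++Ce_k$. Since $|\Delta_0|\le C(h_0+e_0)$, we obtain $\sum_k(\Delta_k)_+\le C(h_0+E_0)$. Because $h_k\ge0$, a bound of the same form holds for $\sum_k|\Delta_k|$. Summing (8) now gives $\sum_kE_k\le C(h_0+E_0)$. By (21),
$$(k+1)E_k\le C\sum_{k/2\le i\le k}E_i\le C(h_0+E_0).\tag{22}$$
The middle term tends to zero, so $E_k=o(1/k)$.

For every minimizer $x^*$, the distance $\|x^k-x^*\|$ converges, since $\sum|\Delta_k|<\infty$. Every weak cluster point is a minimizer by weak lower semicontinuity. Opial's lemma gives weak convergence.

For constant parameters, the run may start at the original index $1$. The identity $x^*=\mathbf{prox}_g(x^*-\nabla f(x^*))$ gives
$$\|x^{k+1}-x^*\|\le(1+\ell)\|x^k-x^*\|+\|d^k\|.\tag{23}$$
By (6), (8) and (23), $h_1+E_1\le C(\|x^0-x^*\|^2+\|d^0\|^2)$ in the original indexing. The stated bound follows from (22) after undoing the normalization.

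**(b)** By Definition 1 there is a nonconstant periodic orbit $(x^k)$ for a finite-dimensional problem with $\ell$-Lipschitz gradient. Adding to $g$ the indicator function of a closed ball containing the orbit preserves the orbit and makes the domain bounded.

To start from rest we add one coordinate, a device used in another form in [9]. Let $\tilde g(x,z)=g(x)$ for $z=0$ and $+\infty$ otherwise. Consider the triples
$$\big((x^k,0),(u^k,0),f(x^k)\big)\quad\text{and}\quad\big((x^0,Z),(u^0-\beta d^0,1),Z/2\big).$$
In each inequality (4) between the last triple and another one, the left side is $Z/2+O(1)$ and the right side is independent of $Z$. For large $Z$, the triples are therefore interpolated by some $\tilde f$. Started from rest at $(x^0,Z)$, PIGD for $\tilde f+\tilde g$ produces $(x^k,0)$ for all $k\ge1$.

It remains to see that a nonconstant periodic orbit cannot consist of minimizers. Monotonicity of $\partial g$ and (4) show that $\nabla f$ is constant on $\arg\min F$. For such an orbit we would thus have
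$$0=F_k-F_{k+1}\ge-\langle w^{k+1},d^{k+1}\rangle=\langle d^{k+1}-\beta d^k,d^{k+1}\rangle.$$
Summing over a period gives $(1-\beta)\sum\|d^k\|^2\le0$, a contradiction. ∎

## Appendix F. Proof of Theorem 2

For large $k$, apply (22) to the tail starting at $k$, with $x^*$ the projection of $x^k$ onto $\arg\min F$. By (12), $E_{k+N}\le C(1+1/\nu)E_k/N$. Choose $N$ so that the factor is at most $1/2$, and use (21) for the intermediate indices. ∎

## Appendix G. Proof of Lemma 5

**The coefficients.** For $\beta\le\beta_*$,
$$r=s=\frac{1-\beta}{2(1+\beta)},\quad t-r=\frac{2\beta}{1+\beta},\quad\mu=\frac{1-4\beta-\beta^2}{4(1+\beta)},\quad\mu+\beta s=\frac{1-3\beta}4.$$
For $\beta\ge\beta_*$, put $\alpha=\sqrt{2\beta/(1+\beta)}\in[\frac{\sqrt5-1}2,1)$. Then $\Gamma=(1+\beta)^2-4\beta\kappa$ and
$$r=\frac{2-\alpha^2}{2(1+\alpha)^2},\quad s=\frac12-\frac1{2(1+\alpha)^2},\quad t-r=\frac\alpha{1+\alpha},\quad\mu=0.$$
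In both cases,
$$0<r,s\le\tfrac12\le t<1,\qquad\mu\ge0,\qquad\mu+\beta s\ge\tfrac{1-3\beta_*}4>\tfrac1{14},\qquad2(1-\beta)\le\Gamma\le8.$$
All coefficients of $\xi_k$ are bounded by absolute constants.

**Positivity.** The descent lemma and convexity of $g$ give
$$\xi_k\ge F(x^{k-1}+td^k)-\min F+(\mu+\beta s)\|d^k\|^2\ge\|d^k\|^2/14.$$

**Decrease.** Let $k\ge3$. Write $a=d^k$, $b=d^{k-1}$, $b'=d^{k-2}$, $q=u^{k-1}-u^{k-2}$ and $g_i=g(x^i)$. By (4) and convexity of $g$,
$$f(x^{k-2})-f(x^{k-1})\ge-\langle u^{k-1},b\rangle+\tfrac1{2\ell}\|q\|^2,$$
$$(t-s)(g_{k-1}-g_k)+s(g_{k-2}-g_k)\ge-\langle v^k,ta+sb\rangle,$$
$$0\ge-r\langle v^k-v^{k-1},a\rangle.$$
Add these inequalities and eliminate $v^k,v^{k-1}$ by (9). The result is
$$\xi_{k-1}-\xi_k\ge\tfrac1{2\ell}\|q\|^2-\langle q,tb-ra\rangle+\mathcal Q,$$
where
$$\begin{aligned}\mathcal Q={}&\langle a-\beta b,ta+sb\rangle+r\langle a-(1+\beta)b+\beta b',a\rangle\\&+\delta(\|b\|^2-\|a\|^2)+\tfrac{\beta r}2\big(\|b'-2\kappa b\|^2-\|b-2\kappa a\|^2\big).\end{aligned}$$
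We have the identity
$$\mathcal Q=\tfrac\Gamma2\|tb-ra\|^2+\mu\|a+b\|^2+\tfrac{\beta r}2\|a-2\kappa b+b'\|^2.$$
To verify it, compare coefficients.

- The terms containing $b'$ agree directly.
- The coefficients of $\|b\|^2$ agree by the definition of $\delta$.
- Those of $\langle a,b\rangle$ agree when $2\mu=1-2\beta t-(1+\beta-4\beta\kappa)r$, which is the definition of $\mu$.
- Those of $\|a\|^2$ agree when $\delta=t+r/2-\mu-2\beta r\kappa^2$.

After multiplication by $\Gamma$, the last condition reads
$$(1+\beta)\Gamma=2(1+\beta+\beta^2)-2\beta\kappa(\kappa+2).$$
This holds for $\kappa=-1$ and $\Gamma=2(1+\beta)$. For $\Gamma=(1+\beta)^2-4\beta\kappa$, it reduces to $2\beta(\beta-\kappa)^2=(1-\beta)^2(1+\beta)$, which holds by the definition of $\kappa$.

Minimizing over $q$ and using $(\Gamma-\ell)/2\ge(1-c)(1-\beta)$, we conclude that
$$\xi_{k-1}-\xi_k\ge(1-c)(1-\beta)\|tb-ra\|^2+\mu\|a+b\|^2.\tag{24}$$

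**Summation.** If $\beta<1/8$, then $\mu>1/10$ and $b=(tb-ra)+r(a+b)$. Summing (24) gives the claim.

If $\beta\ge1/8$, then $t-r\ge2/9$. From $\|tb-ra\|^2\ge(t-r)(t\|b\|^2-r\|a\|^2)$ and (24) we get
$$(t-r)^2\sum_{k=2}^{n-1}\|d^k\|^2\le\frac{\xi_2}{(1-c)(1-\beta)}+\|d^n\|^2.$$
Since $\|d^n\|^2\le14\xi_2$, the claim follows. ∎

## Appendix H. Proof of Theorem 3

Suppose there is a periodic orbit with $\ell<\Gamma$. Add the indicator function of a closed ball containing it, so that a minimizer exists. Lemma 5 gives $\sum\|d^k\|^2<\infty$, so the orbit is constant. Hence $\Lambda\ge\Gamma$.

For the upper bound we use the polygons of [8]. Let $\theta=2\pi/K$ and $\ell'=\ell_\beta(\cos\theta)$, and take $P,W$ as in (17). The sequences $x^k=e^{\mathrm ik\theta}$, $u^k=P(\theta)x^k$ and $v^k=0$ satisfy (9). With all values zero, (4) becomes $\operatorname{Re}[W(1-e^{\mathrm ij\theta})]\ge0$ for all $j$.

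The choice of $\ell'$ gives equality at $j=-1$. Since $\operatorname{Im}W\ge0$, this means $W=|W|e^{\mathrm i\theta/2}$. Therefore
$$\operatorname{Re}[W(1-e^{\mathrm ij\theta})]=|W|\Big(\cos\frac\pi K-\cos\frac{(2j+1)\pi}K\Big)\ge0.$$
Thus the polygon is a cycle with $g=0$, and $\Lambda\le\ell'$.

For $K=2$ the upper bound is $2(1+\beta)$, which settles $\beta\le\beta_*$. For $\beta\ge\beta_*$, expansion gives
$$\ell_\beta(y)-\Gamma(\beta)=\frac{2\beta(y-\kappa)^2}{\beta-y}.\tag{25}$$
The function $\kappa(\beta)$ is continuous, equals $-1$ at $\beta_*$, and tends to $1$ as $\beta\to1$. It therefore takes every value $\cos(2\pi/K)$, and $\Lambda=\Gamma$ at those $\beta$. These values of $\beta$ tend to $1$ because $\beta>\kappa$.

Finally, as $\beta\to1$, $\arccos\kappa$ has order $(1-\beta)^{1/2}$. Some $K$ then satisfies $|2\pi/K-\arccos\kappa|=O(1-\beta)$, and so $|\cos(2\pi/K)-\kappa|=O((1-\beta)^{3/2})$. Since $\beta-\kappa\ge1-\beta$, the difference (25) is $O((1-\beta)^2)$. By (3), $\Gamma=8(1-\beta)+O((1-\beta)^2)$. ∎

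## Appendix I. Proof of Theorem 4

**Upper bound.** All constants here are absolute, because $\ell\le8$. Put $G_k=F_k-\min F$, and let $x^*$ be a minimizer with $\|x^0-x^*\|\le R$. By (23) and (8), the quantities $\|d^1\|^2,\|d^2\|^2,G_1,G_2$ are at most $CR^2$.

For $k\ge2$, convexity and the descent lemma give
$$tG_k-\tfrac\ell2\|d^k\|^2\le\xi_k\le tG_k+sG_{k-1}+C(\|d^k\|^2+\|d^{k-1}\|^2).\tag{26}$$
Hence $\xi_2\le CR^2$. Lemma 5 now yields $G_k\le C\xi_k$ and
$$\sum_{k\ge0}\|d^k\|^2\le CM,\qquad M:=\frac{R^2}{(1-c)(1-\beta)}.$$

Sum (8) with $y=x^*$ and use $h_{-1}=h_0$:
$$\sum_{k=1}^nG_k+h_n-\beta h_{n-1}\le(1-\beta)h_0+CM.$$
Completing the square gives $h_n-\beta h_{n-1}\ge-\frac{\beta}{2(1-\beta)}\|d^n\|^2$, and the right side tends to zero. So $\sum_{k\ge1}G_k\le CM$, and (26) gives $\sum_{k\ge2}\xi_k\le CM$. Since $\xi_k$ is non-increasing,
$$G_k\le C\min\{R^2,M/k\}\qquad(k\ge1).$$
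This proves the upper bound.

**Lower bound.** Work on $\mathbb R$ with $f=0$. Put $b_n=1+\beta+\dots+\beta^{n-1}$ and $B_n=b_1+\dots+b_n$.

If $\beta\le1/2$ or $k=1$, we use the standard example for the proximal point method. Take $x^0=R$ and $g(x)=\sigma|x|$ with $\sigma=R/(2B_k)$. Then $x^j=R-\sigma B_j>0$ for $j\le k$, and $G_k=R^2/(4B_k)$. The bound follows because $B_1=1$, and $B_k\le2k\le4(1-\beta)k$ when $\beta\le1/2$.

If $\beta>1/2$ and $k\ge2$, let $n=k-1$ and take
$$x^0=-R,\qquad g(x)=\max\{-Rx,\sigma x\},\qquad\sigma=\frac{\beta Rb_n}{2B_n}.$$
The first step lands at the minimizer $x^1=0$ with velocity $R$. As long as the subsequent iterates are positive, they equal $x^{j+1}=\beta Rb_j-\sigma B_j$. This expression is concave in $j$, vanishes at $j=0$, and equals $\beta Rb_n/2>0$ at $j=n$. It is therefore valid for $1\le j\le n$.

Using $B_n\le nb_n$ and $\beta^n\le1/(1+(1-\beta)n)$, we obtain
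$$G_k=\frac{\beta^2R^2b_n^2}{4B_n}\ge\frac{R^2}{16}\cdot\frac{b_n}n\ge\frac{R^2}{16(1+(1-\beta)k)}.$$
Undoing the normalization divides both bounds by $\gamma$. ∎
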